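# Worst-case error of the restarted Arnoldi method for completely monotone functions of Hermitian matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frommer, Güttel, and Schweitzer bounded the error of the restarted Arnoldi method for $f(A)b$ when $A$ is Hermitian positive definite and $f$ is a Stieltjes function. We treat Hermitian $A$ and all $f$ that are completely monotone on a neighborhood of the spectral interval. In exact arithmetic, the Euclidean error after $k$ cycles of length $m$ is at most $6\|b\|_2$ times the maximal error of Hermite interpolation of $f$ at $m$ Chebyshev nodes, each repeated $k$ times. It suffices that a derivative of $f$ of order at most $km$ is completely monotone up to sign. If $A$ has more than $m$ distinct eigenvalues, the Chebyshev nodes of the spectrum may replace those of the interval. One starting vector then attains the bound for all such $f$ and $k$, up to a factor depending only on the spectrum and on $m$. This determines the order of the worst-case error, including its subexponential factors.

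**Key words.** matrix functions, restarted Arnoldi method, completely monotone functions, conjugate gradient method, Hermite interpolation, log-concave sequences

**AMS subject classifications.** 65F60, 65F10, 41A05

## 1. Introduction

The Arnoldi method for $f(A)b$, with $A\in\mathbb C^{n\times n}$ and $0\ne b\in\mathbb C^n$, rests on the relation

$$AV_m=V_mH_m+h_{m+1,m}v_{m+1}\hat e_m^T, \tag{1.1}$$

where the columns of $V_m$ are an orthonormal basis of $\mathcal K_m(A,b)$. It returns $\|b\|_2V_mf(H_m)\hat e_1$. To limit storage, the restarted method of Eiermann and Ernst [7] then starts afresh from $v_{m+1}$ and approximates the remaining error. We write $f_m^{(k)}$ for the result of $k$ such cycles. Throughout, arithmetic is exact and $A$ is Hermitian with extreme eigenvalues $\lambda_{\min}<\lambda_{\max}$.

Let $A$ be positive definite and let $f(z)=\int(z+t)^{-1}d\mu(t)$ be a Stieltjes function whose measure is supported in $[t_0,\infty)$, $t_0\ge0$. The main theorem of Frommer, Güttel, and Schweitzer [10, Theorem 4.3] states that

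$$\|f(A)b-f_m^{(k)}\|_A\le C\alpha_m(t_0)^k,\qquad \alpha_m(t)=T_m\Big(\frac{\lambda_{\max}+\lambda_{\min}+2t}{\lambda_{\max}-\lambda_{\min}}\Big)^{-1}. \tag{1.2}$$

Here $T_m$ is the Chebyshev polynomial and $C=\|b\|_2\sqrt{\lambda_{\max}}\,f(\sqrt{\lambda_{\min}\lambda_{\max}})$. The proof integrates the conjugate gradient (CG) bound for $A+tI$ against $\mu$. Outside the Stieltjes class, a bound of this form can fail.

**Example 1.1.** Take $A=\operatorname{diag}(1,3)$, $b=(1,1)^T/\sqrt2$, $m=1$, and $f(z)=z^{-2}$. Every cycle produces the Ritz value $2$. Hence $f_1^{(k)}=q(A)b$, where $q$ is the Taylor polynomial of degree $k-1$ about $2$. The first component of the error is $(k+2)2^{-k-1}/\sqrt2$, whereas $\alpha_1(0)^k=2^{-k}$. No constant $C$ makes (1.2) true with $t_0=0$.

We therefore look for a bound whose dependence on $k$ adapts to $f$. We consider functions with an expansion

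$$f(z)=\sum_{\nu=0}^\infty c_\nu(\lambda_{\max}-z)^\nu,\qquad |z-\lambda_{\max}|<\lambda_{\max}+t_0,\qquad t_0>-\lambda_{\min}, \tag{1.3}$$

and for our main result we require that

$$\text{the } c_\nu \text{ with } \nu\ge km \text{ are all nonnegative or all nonpositive.} \tag{1.4}$$

A function $g$ is *completely monotone* on an interval if $(-1)^jg^{(j)}\ge0$ there for all $j\ge0$. By a theorem of Bernstein [19, Chapter IV], a function that is completely monotone on $(-t_0,\lambda_{\max}]$ has an expansion (1.3). Thus (1.3) and (1.4) hold if $f^{(j)}$ or $-f^{(j)}$ has this property for some $j\le km$.

For positive definite $A$ the class contains all Stieltjes functions and all other Laplace transforms of positive measures that converge on $(0,\infty)$. Examples are $e^{-\tau z}$, $e^{-\tau\sqrt z}$, and $z^{-\beta}$ with $\tau,\beta>0$. It also contains $\log z$ and all Bernstein functions, that is, nonnegative functions on $(0,\infty)$ with completely monotone derivative. Passing from $A$ to $-A$ covers the mirror-image class.

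Under (1.3) and (1.4) we prove

$$\|f(A)b-f_m^{(k)}\|_2\le 6\,\|b\|_2\,\|f(A)-q_k(A)\|_2, \tag{1.5}$$

where $q_k$ interpolates $f$ with multiplicity $k$ at the $m$ Chebyshev nodes of $[\lambda_{\min},\lambda_{\max}]$. If $A$ has more than $m$ distinct eigenvalues, the same holds with the Chebyshev nodes of $\operatorname{spec}(A)$. For these nodes we also prove a reverse inequality for the worst starting vector, with a constant independent of $f$ and $k$.

For Stieltjes functions, (1.5) already follows, with constant one, by a small change in the argument of [10]; see Remark 4.5. The point of (1.5) is that the same bound governs the much larger class (1.3), (1.4), with a constant independent of $f$, $A$, $m$, and $k$.

Besides (1.2), earlier convergence theory covers entire functions of order one [7] and the asymptotics for $m=1$ [1]. Restarts for Laplace transforms were developed in [11], and convergence for this class and positive definite $A$ has since been established; see [17] and the survey [5]. Colbrook, Stepaniants, and Townsend [4] proved that for every $m$ the restart polynomials converge along the even and the odd cycles, which is an asymptotic statement about each individual $b$. The near-optimality theorems of [3, 16] concern Stieltjes and closely related functions without restarts. We know of no earlier bound for restarts on the completely monotone class that is matched by a lower bound uniformly in $f$ and $k$.

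Section 2 reduces the problem to monomials. Section 3 contains the two properties of restarted CG on which the proof depends. The upper bounds are proved in section 4 and the lower bounds in section 5. Section 6 works out three examples.

## 2. Restarted Arnoldi approximations and periodic interpolation

Let $v^{(0)}=b/\|b\|_2$, and let $v^{(j)}$ be the vector $v_{m+1}$ of cycle $j$. Let $\Theta_j$ be the list of the $jm$ Ritz values of the first $j$ cycles, and let $\gamma_j$ be the product of all entries $h_{i+1,i}$ of these cycles, with $\gamma_0=1$. After a breakdown the method is exact, so in proving upper bounds we may assume $\gamma_k>0$. In that case $A$ has more than $m$ distinct eigenvalues.

By [7, sections 2 and 3], $f_m^{(k)}=q(A)b$, where $q$ is the Hermite interpolant of $f$ at $\Theta_k$. Since $\prod_{\theta\in\Theta_k}(A-\theta I)v^{(0)}=\gamma_kv^{(k)}$, the error is given by a divided difference:

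$$f(A)b-f_m^{(k)}=\|b\|_2\,\gamma_k\,f[\Theta_k,A]\,v^{(k)}. \tag{2.1}$$

We compare this with interpolation at fixed nodes $\xi_1,\dots,\xi_m\in[\lambda_{\min},\lambda_{\max}]$. Let $\Xi_j$ be the list containing each node $j$ times, and let $q_k$ be the Hermite interpolant of $f$ at $\Xi_k$. Put

$$p(z)=\prod_{i=1}^m(z-\xi_i),\qquad \eta=\|p(A)\|_2,\qquad \rho(t)=\frac{\eta}{|p(-t)|},\qquad \varepsilon_k=\eta^k\,\big|f[\Xi_k,\lambda_{\min}]\big|, \tag{2.2}$$

where $t>-\lambda_{\min}$. The Chebyshev nodes of $[\lambda_{\min},\lambda_{\max}]$ are the zeros of $T_m$ transplanted to that interval. For them, $\eta=|p(\lambda_{\min})|$ and $\rho(t)=\alpha_m(t)$.

**Normalization.** Let $\ell=\lambda_{\max}-\lambda_{\min}$ and substitute $\zeta=(\lambda_{\max}-z)/\ell$. Then $A$ becomes

$$B=(\lambda_{\max}I-A)/\ell,\qquad \operatorname{spec}(B)\subset[0,1],$$

and $\lambda_{\min}$ becomes $1$. Ritz values and nodes undergo the same substitution, while $f_m^{(k)}$ and $\varepsilon_k$ do not change. In the lemmas below and in the proof of Theorem 4.3, we take $\|b\|_2=1$, and the symbols $\Theta_j,\Xi_j,p,\eta,\gamma_j,v^{(j)},V_m,H_m$ refer to $B$.

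For a list $X$ of numbers in $[0,1]$ and $0<x<1$, define

$$\Pi_X(x)=\prod_{\zeta\in X}\frac1{1-x\zeta}=\sum_{\nu\ge0}h_\nu(X)x^\nu,\qquad \operatorname{var}_X(x)=\sum_{\zeta\in X}\frac{x\zeta}{(1-x\zeta)^2}.$$

The $h_\nu$ are the complete homogeneous symmetric polynomials. The divided difference of $\zeta^{N+\nu}$ on a list $X$ of length $N+1$ equals $h_\nu(X)$. For the monomial $\zeta^{km+\nu}$, the error (2.1) and the quantity $\varepsilon_k$ are therefore

$$u_\nu=\gamma_k\sum_{i=0}^\nu h_i(\Theta_k)B^{\nu-i}v^{(k)},\qquad F_\nu=\eta^kh_\nu(\Xi_k,1)=\eta^k\sum_{i=0}^\nu h_i(\Xi_k). \tag{2.3}$$

The series (1.3) converges uniformly on the spectral interval together with all its derivatives. Hence

$$f(A)b-f_m^{(k)}=\sum_{\nu\ge km}c_\nu\ell^\nu u_{\nu-km},\qquad \varepsilon_k=\Big|\sum_{\nu\ge km}c_\nu\ell^\nu F_{\nu-km}\Big|. \tag{2.4}$$

With $\Phi(x)=\eta\,\Pi_{\Xi_1}(x)$ we also have

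$$\sum_{\nu\ge0}F_\nu x^\nu=\frac{\Phi(x)^k}{1-x},\qquad\text{and}\qquad \rho(t)=x^m\Phi(x)\quad\text{for }x=\frac{\ell}{\lambda_{\max}+t}. \tag{2.5}$$

Each $h_\nu(\Xi_k,\zeta)$ is nondecreasing in $\zeta\in[0,1]$. Under (1.4), and in the original variables, $|f[\Xi_k,z]|$ is thus largest at $z=\lambda_{\min}$. As $f(z)-q_k(z)=p(z)^kf[\Xi_k,z]$, we obtain

$$\varepsilon_k=\|f(A)-q_k(A)\|_2\qquad\text{if (1.4) holds and }|p(\lambda_{\min})|=\|p(A)\|_2. \tag{2.6}$$

To pass from generating functions to their coefficients we use the standard device of exponential tilting.

**Lemma 2.1.** *Let $X$ be a list in $[0,1]$ and $0<x<1$. The sequence $h_\nu(X)$ is log-concave, and $M=\max_\nu x^\nu h_\nu(X)/\Pi_X(x)$ satisfies*

$$M^2\big(1+12\operatorname{var}_X(x)\big)\ge1,\qquad M^2\operatorname{var}_X(x)\le1 .$$

*Proof.* The numbers $x^\nu h_\nu(X)/\Pi_X(x)$ form the distribution of a sum of independent geometric random variables with ratios $x\zeta$, $\zeta\in X$. Its variance is $\operatorname{var}_X(x)$. Convolution preserves log-concavity of nonnegative sequences without internal zeros [14]. By [2, Theorem 1.1], the largest atom $M$ of a log-concave distribution on the integers with variance $s^2$ satisfies

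$$(1+12s^2)^{-1/2}\le M\le2(1+4s^2)^{-1/2}.$$

Both assertions follow. ∎

## 3. Two refinements of the CG bound for shifted linear systems

For $0\le j\le k$ and $0<x<1$ put

$$G_j(x)=(v^{(j)})^H(I-xB)^{-1}v^{(j)},\qquad E_j=\gamma_j^2\,\Pi_{\Theta_j}^2\,G_j,\qquad \delta_j=\frac{E_j}{\Phi^{2j}G_0}. \tag{3.1}$$

With $x$ and $t$ related as in (2.5), $x^{2jm+1}E_j(x)/\ell$ is the squared energy norm of the error after $j$ cycles of restarted CG for $(A+tI)y=b$. The CG bound behind (1.2) is thus the pointwise inequality $E_j\le\Phi^2E_{j-1}$. Our first refinement is that it holds for each Taylor coefficient separately. Positivity arguments of a related kind were used by Druskin [6] and Frommer [9] to prove that Lanczos errors decrease monotonically.

Let $\mathcal S$ be the cone of finite sums $\sum_l a_l/(1-x\zeta_l)$ with $a_l\ge0$ and $\zeta_l\in[0,1]$. Each $G_j$ lies in $\mathcal S$ and has Taylor coefficients in $[0,1]$.

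**Lemma 3.1.** *For $1\le j\le k$ there is $S_j\in\mathcal S$ such that*

$$E_j=\Phi^2\,\gamma_{j-1}^2\Pi_{\Theta_{j-1}}^2\,(G_{j-1}-S_j). \tag{3.2}$$

*Consequently, $\Phi^2E_{j-1}-E_j$ has nonnegative Taylor coefficients, and*

$$\delta_j=\prod_{i=1}^j(1-R_i),\qquad R_i=S_i/G_{i-1}\in[0,1). \tag{3.3}$$

*Proof.* Let $v=v^{(j-1)}$, and let $H$ be the matrix $H_m$ of cycle $j$. The functional

$$L(\varphi)=v^H\varphi(B)v-\hat e_1^T\varphi(H)\hat e_1$$

is the remainder of an $m$-point Gauss rule, so it vanishes on polynomials of degree at most $2m-1$ [12]. If $w$ is monic of degree $m$ with zeros in $[0,1]$, then $(w(\zeta)^2-w(1/x)^2)/(1-x\zeta)$ is such a polynomial. Hence

$$w(1/x)^{-2}\,L\Big(\frac{w(\zeta)^2}{1-x\zeta}\Big)=L\Big(\frac1{1-x\zeta}\Big) \tag{3.4}$$

does not depend on $w$.

For the characteristic polynomial $w$ of $H$ we have $w(H)=0$ and $w(B)v=(\gamma_j/\gamma_{j-1})v^{(j)}$. This gives $L(w^2/(1-x\zeta))=(\gamma_j/\gamma_{j-1})^2G_j$. For $w=p$ we get $L(p^2/(1-x\zeta))=\eta^2(G_{j-1}-S_j)$, where

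$$S_j=v^H\big(I-\eta^{-2}p(B)^2\big)(I-xB)^{-1}v+\eta^{-2}\hat e_1^Tp(H)^2(I-xH)^{-1}\hat e_1 .$$

Since $p^2\le\eta^2$ on $\operatorname{spec}(B)$ and $\operatorname{spec}(H)\subset[0,1]$, the function $S_j$ belongs to $\mathcal S$. Equating the two values of (3.4) gives (3.2). The remaining assertions follow because $\Phi$, $\Pi_{\Theta_{j-1}}$, and $S_j$ have nonnegative coefficients and $E_j(x)>0$. ∎

The second refinement is a stability statement. Unless restarted CG does much better than its bound, the variance of the Ritz values cannot be much smaller than that of the comparison nodes.

**Lemma 3.2.** *For $1\le j\le k$ and $0<x<1$,*

$$(1-x)^2\operatorname{var}_{\Xi_j}(x)\le(1-x)^2\operatorname{var}_{\Theta_j}(x)+\frac1{2\delta_j(x)^2}. \tag{3.5}$$

*Proof.* Let $D=x\,\frac{d}{dx}$ and $U=x/(1-x)$. Note that $D^2\log\Pi_X=\operatorname{var}_X$.

For a nonzero $G=\sum_la_l/(1-x\zeta_l)\in\mathcal S$, put $y_l=x\zeta_l/(1-x\zeta_l)\in[0,U]$. Let $\langle\cdot\rangle_G$ denote averaging over $l$ with weights proportional to $a_l/(1-x\zeta_l)$. Differentiation gives

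$$DG/G=\langle y\rangle_G,\qquad D^2G/G=\langle2y^2+y\rangle_G .$$

From $\langle y\rangle_G^2\le\langle y^2\rangle_G\le U\langle y\rangle_G$ we obtain

$$0\le D^2\log G=2\langle y^2\rangle_G-\langle y\rangle_G^2+\langle y\rangle_G\le U^2+U\le(1-x)^{-2}. \tag{3.6}$$

Next let $R=S/G$ with nonzero $S,G\in\mathcal S$. Then $|DR|=R\,|\langle y\rangle_S-\langle y\rangle_G|\le R/(1-x)$, and

$$\frac{D^2R}{R}=\langle2y^2+y\rangle_S-2\langle y\rangle_S\langle y\rangle_G+2\langle y\rangle_G^2-\langle2y^2+y\rangle_G\le2U^2+U\le\frac2{(1-x)^2}.$$

Applied to $R_i$, these estimates yield

$$-(1-x)^2D^2\log(1-R_i)\le\frac{2R_i}{1-R_i}+\frac{R_i^2}{(1-R_i)^2}=\frac1{(1-R_i)^2}-1 .$$

This also holds, trivially, if $S_i=0$. Sum over $i$, and use (3.3) together with $\sum(a_i-1)\le\prod a_i-1$ for $a_i\ge1$. The result is

$$-(1-x)^2D^2\log\delta_j\le\delta_j^{-2}-1. \tag{3.7}$$

Finally, (3.1) implies

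$$2\operatorname{var}_{\Xi_j}-2\operatorname{var}_{\Theta_j}=-D^2\log\delta_j+D^2\log G_j-D^2\log G_0 .$$

By (3.6) and (3.7), the right-hand side is at most $(1-x)^{-2}\delta_j^{-2}$. ∎

## 4. Convergence of restarted Arnoldi for completely monotone matrix functions

We begin with three estimates for the monomial errors $u_\nu$ from (2.3).

**Lemma 4.1.** *Let $\nu\ge0$ and $0<x<1$, and put*

$$r=\frac{x^{2\nu}\|u_\nu\|_2^2}{\Phi(x)^{2k}},\qquad \sigma=(1-x)\sqrt{\operatorname{var}_{\Xi_k}(x)}.$$

*Then*

(i) $r\le1$;

(ii) $r\sigma\sqrt{2(1-j/k)}\le\delta_j(x)$ *for* $0\le j<k$;

(iii) $r(1-x)^2\operatorname{var}_{\Theta_k}(x)\le1$.

*Proof.* Write $[P]_i$ for the $i$th Taylor coefficient of $P$. By (2.3),

$$\|u_\nu\|_2^2=\gamma_k^2\sum_{0\le i,i'\le\nu}h_i(\Theta_k)h_{i'}(\Theta_k)\,[G_k]_{2\nu-i-i'} .$$

Extending the sum to all $i+i'\le2\nu$ adds nonnegative terms and produces $[E_k]_{2\nu}$. Repeated use of Lemma 3.1 then gives

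$$\|u_\nu\|_2^2\le[E_k]_{2\nu}\le\big[\Phi^{2(k-j)}E_j\big]_{2\nu},\qquad 0\le j<k. \tag{4.1}$$

For (i) take $j=0$. The coefficients of $E_0=G_0$ are at most one, so

$$\|u_\nu\|_2^2\le\sum_{i\le2\nu}[\Phi^{2k}]_i\le x^{-2\nu}\Phi(x)^{2k}.$$

For (ii) apply Lemma 2.1 to $X=\Xi_{2(k-j)}$. It shows that $x^i[\Phi^{2(k-j)}]_i\sqrt{\operatorname{var}_X(x)}\le\Phi(x)^{2(k-j)}$ for every $i$. With (4.1) and $G_0(x)\le(1-x)^{-1}$ we get

$$x^{2\nu}\|u_\nu\|_2^2\sqrt{\operatorname{var}_X(x)}\le\Phi(x)^{2(k-j)}E_j(x)\le\frac{\Phi(x)^{2k}\delta_j(x)}{1-x}.$$

This is (ii), since $(1-x)^2\operatorname{var}_X(x)=2(1-j/k)\sigma^2$.

For (iii) apply Lemma 2.1 to $\Theta_k$. For every eigenvalue $\zeta$ of $B$,

$$0\le x^\nu\sqrt{\operatorname{var}_{\Theta_k}(x)}\sum_{i=0}^\nu h_i(\Theta_k)\zeta^{\nu-i}\le\Pi_{\Theta_k}(x)\sum_{i=0}^\nu(x\zeta)^{\nu-i}\le\frac{\Pi_{\Theta_k}(x)}{1-x\zeta}.$$

Square this, use $(1-x\zeta)^{-2}\le(1-x)^{-1}(1-x\zeta)^{-1}$, and sum over the spectral components of $v^{(k)}$. Since $\delta_k\le1$, we obtain

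$$x^{2\nu}\|u_\nu\|_2^2\operatorname{var}_{\Theta_k}(x)\le\frac{E_k(x)}{1-x}\le\frac{\Phi(x)^{2k}}{(1-x)^2}. \qquad∎$$

Part (i) alone extends the convergence factor in (1.2) to all functions (1.3), with no sign condition.

**Proposition 4.2.** *Let $A$ be Hermitian, let $f$ satisfy (1.3) with complex coefficients, and let $\rho$ be as in (2.2). For $-\lambda_{\min}<t<t_0$,*

$$\|f(A)b-f_m^{(k)}\|_2\le\|b\|_2\,\rho(t)^k\sum_{\nu\ge km}|c_\nu|(\lambda_{\max}+t)^\nu. \tag{4.2}$$

*If all $c_\nu\ge0$, the sum is at most $f(-t)$. In any case the method converges for every $m\ge1$, with asymptotic factor at most $\alpha_m(t_0)<1$ per cycle.*

*Proof.* With $x=\ell/(\lambda_{\max}+t)$, Lemma 4.1(i) and (2.5) give $\|u_{\nu-km}\|_2\le x^{-\nu}\rho(t)^k$. Insert this into (2.4). For the last assertion choose the Chebyshev nodes and let $t\uparrow t_0$. ∎

The sum in (4.2) may diverge at $t=t_0$, as it does for $f(z)=(z+t_0)^{-1}$. Proposition 4.2 therefore does not contain (1.2). Removing this loss requires Lemma 3.2 and leads to our main result.

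**Theorem 4.3.** *Let $A$ be Hermitian, $m,k\ge1$, and let $f$ satisfy (1.3) and (1.4). For any nodes $\xi_1,\dots,\xi_m\in[\lambda_{\min},\lambda_{\max}]$, with $p(z)=\prod_i(z-\xi_i)$,*

$$\|f(A)b-f_m^{(k)}\|_2\le6\,\|b\|_2\,\varepsilon_k=6\,\|b\|_2\,\|p(A)\|_2^k\,\big|f[\Xi_k,\lambda_{\min}]\big|. \tag{4.3}$$

*In particular, (1.5) holds for the Chebyshev nodes of $[\lambda_{\min},\lambda_{\max}]$.*

*Proof.* By (1.4) and (2.4) it suffices to prove

$$\|u_\nu\|_2\le6F_\nu\qquad\text{for all }\nu\ge0. \tag{4.4}$$

The last assertion then follows from (2.6).

For $k=1$ we adapt the classical argument of [15]. Write $\zeta^{m+\nu}=q(\zeta)+p(\zeta)d(\zeta)$ with $\deg q<m$ and $d(\zeta)=h_\nu(\Xi_1,\zeta)$. The Arnoldi approximation is exact for $q$, so

$$u_\nu=d(B)p(B)b-V_m\,d(H_m)p(H_m)\hat e_1 .$$

Here $p(H_m)\hat e_1=V_m^Hp(B)b$, and $0\le d\le d(1)$ on $[0,1]$. Hence $\|u_\nu\|_2\le2\eta\,d(1)=2F_\nu$.

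Now let $k\ge2$. The number $F_\nu$ depends continuously on the nodes and $u_\nu$ does not depend on them. We may therefore assume that the normalized nodes are positive. Then $(F_i)$ is strictly increasing, and we choose

$$x=F_\nu/F_{\nu+1}\in(0,1).$$

Define $r$ and $\sigma$ as in Lemma 4.1. By log-concavity, $x^iF_i$ is maximal at $i=\nu$. The lower bound of Lemma 2.1 for the list $(\Xi_k,1)$ gives

$$\Phi(x)^{2k}\le x^{2\nu}F_\nu^2\big((1-x)^2+12x+12\sigma^2\big)\le12(1+\sigma^2)\,x^{2\nu}F_\nu^2 .$$

Thus $\|u_\nu\|_2^2\le12\,r(1+\sigma^2)F_\nu^2$, and (4.4) follows once we show

$$r(1+\sigma^2)\le3. \tag{4.5}$$

If $\sigma^2\le2$, this is immediate from Lemma 4.1(i). Let $\sigma^2>2$. Lemma 4.1(ii) with $j=0$ and $\delta_0=1$ gives $r<1/2$. It remains to prove that $Y=r\sigma^2$ is less than $5/2$.

Suppose $Y\ge5/2$. Take $j=\lceil k/2\rceil$, so that $\vartheta=j/k\in[\frac12,\frac23]$. Multiply (3.5) by $r$ and use $\operatorname{var}_{\Theta_j}\le\operatorname{var}_{\Theta_k}$. Parts (iii) and (ii) of Lemma 4.1 then give

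$$\vartheta Y\le1+\frac{r}{2\delta_j^2}\le1+\frac1{4(1-\vartheta)Y}.$$

It follows that

$$\frac52\vartheta-1-\frac1{10(1-\vartheta)}\le0 .$$

The left-hand side is concave in $\vartheta$. It equals $1/20$ at $\vartheta=1/2$ and $11/30$ at $\vartheta=2/3$, so it is positive on $[\frac12,\frac23]$. This contradiction proves (4.5). ∎

Theorem 4.3 also identifies a class, larger than the Stieltjes class, for which a purely geometric bound as in (1.2) survives.

**Corollary 4.4.** *Let $A$ be Hermitian, let $f$ satisfy (1.3), and let the sequence $\phi_\nu=c_\nu(\lambda_{\max}+t_0)^\nu$, $\nu\ge0$, be nonnegative and nonincreasing. Then*

$$\|f(A)b-f_m^{(k)}\|_2\le6\,\|b\|_2\,f(\lambda_{\min})\,\rho(t_0)^k .$$

*The Chebyshev nodes give $\rho(t_0)=\alpha_m(t_0)$.*

*Proof.* Put $x=\ell/(\lambda_{\max}+t_0)$ and $F_i=0$ for $i<0$. The sequences $\phi_\nu$ and $F_{\nu-km}$ are oppositely ordered. Chebyshev's sum inequality with the weights $(1-x)x^\nu$, followed by (2.5), gives

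$$\varepsilon_k=\sum_\nu\phi_\nu F_{\nu-km}x^\nu\le\Big(\sum_\nu\phi_\nu x^\nu\Big)(1-x)\sum_\nu F_{\nu-km}x^\nu=f(\lambda_{\min})\rho(t_0)^k. \qquad∎$$

For positive definite $A$, every Stieltjes function satisfies the hypothesis, because $c_\nu=\int(\lambda_{\max}+t)^{-\nu-1}d\mu(t)$. So does $f(z)=g(z)/z$ for every Bernstein function $g$, with $t_0=0$. Indeed, this $f$ is completely monotone, and for $\nu\ge1$ the coefficient $\lambda_{\max}c_\nu-c_{\nu-1}$ of $g$ is nonpositive.

**Remark 4.5.** For Stieltjes functions and positive definite $A$, the factor $6$ can be dropped by arguing as in [10]. The restarted CG error for the shift $t$ has Euclidean norm at most $\|b\|_2\rho(t)^k/(\lambda_{\min}+t)$. Integration gives

$$\|f(A)b-f_m^{(k)}\|_2\le\|b\|_2\int\frac{\rho(t)^k}{\lambda_{\min}+t}\,d\mu(t)=\|b\|_2\,\varepsilon_k .$$

We do not know whether the constant one is valid under (1.3) and (1.4) alone. For positive definite $A$, our bounds transfer to the energy norm at the cost of a factor $\sqrt{\lambda_{\max}}$. We do not claim that this improves the constant $C$ in (1.2).

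## 5. Worst-case starting vectors

We return to the original variables and assume that $A$ has more than $m$ distinct eigenvalues. Otherwise the first cycle is exact for every $b$.

Let $p_*$ be the real monic polynomial of degree $m$ that minimizes $\|p(A)\|_2$. By the alternation theorem there are eigenvalues $z_0<\dots<z_m$ at which $p_*$ takes the values $\pm\|p_*(A)\|_2$ with alternating signs. All zeros of $p_*$ therefore lie in $(z_0,z_m)$, and we call them the *Chebyshev nodes of the spectrum*. Since $|p_*|$ is strictly decreasing on $(-\infty,z_0]$, we have $z_0=\lambda_{\min}$, so (2.6) applies.

In this section $\eta$, $\Xi_k$, $q_k$, and $\varepsilon_k$ belong to these nodes, and we write $\rho_*$ for $\rho$. Let $w_0,\dots,w_m$ be proportional to $\prod_{j\ne l}|z_l-z_j|^{-1}$, $l=0,\dots,m$, and have sum one. Denote the worst-case error by

$$W_k(f)=\sup_{\|b\|_2=1}\|f(A)b-f_m^{(k)}\|_2 .$$

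The lower bound uses Greenbaum's extremal vector for CG [13]. Its reproduction under restarting is an instance of the two-cycles studied by Forsythe [8].

**Theorem 5.1.** *Let $A$ be Hermitian with more than $m$ distinct eigenvalues. For all $k\ge1$ and all $f$ satisfying (1.3) and (1.4),*

$$\sqrt{w_0}\,\|f(A)-q_k(A)\|_2\le W_k(f)\le6\,\|f(A)-q_k(A)\|_2. \tag{5.1}$$

*The lower bound holds for one vector $b_*$ that does not depend on $f$ or $k$. If $\operatorname{spec}(A)$ contains the $m+1$ extreme points of the Chebyshev polynomial of $[\lambda_{\min},\lambda_{\max}]$, then the nodes are those of the interval and $w_0=1/(2m)$.*

*Proof.* The upper bound is Theorem 4.3 combined with (2.6).

Let $y_l$ be a unit eigenvector for $z_l$, and put $b_*=\sum_l\sqrt{w_l}\,y_l$. For every polynomial $g$ of degree less than $m$, the sum $\sum_lw_lp_*(z_l)g(z_l)$ is a multiple of $g[z_0,\dots,z_m]=0$. Thus $p_*(A)b_*\perp\mathcal K_m(A,b_*)$, and $p_*$ is the characteristic polynomial of $H_m$.

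It follows that $\gamma_1=\eta$. Moreover, the components of $v^{(1)}=p_*(A)b_*/\eta$ along the $y_l$ differ from those of $b_*$ only in sign. By induction, $\Theta_k=\Xi_k$ and $\gamma_k=\eta^k$. Now (2.1) gives

$$\|f(A)b_*-f_m^{(k)}\|_2^2=\eta^{2k}\sum_{l=0}^mw_l\,|f[\Xi_k,z_l]|^2\ge w_0\,\varepsilon_k^2 .$$

If the spectrum contains the Chebyshev extreme points, these are the $z_l$. The $w_l$ are then the moduli of their barycentric weights, which are proportional to $\frac12,1,\dots,1,\frac12$. ∎

In particular, over all Hermitian matrices with a given spectral interval, the worst-case error lies between $(2m)^{-1/2}$ and $6$ times the uniform error of $k$-fold Chebyshev interpolation. For a fixed matrix we can also read off the convergence factor.

**Corollary 5.2.** *Let $A$ be as in Theorem 5.1. Suppose that (1.3) has the finite radius of convergence $\lambda_{\max}+t_0$ and that (1.4) holds for large $k$. Then*

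$$\limsup_{k\to\infty}W_k(f)^{1/k}=\rho_*(t_0)\le\alpha_m(t_0).$$

*The inequality is strict unless $\operatorname{spec}(A)$ contains the $m+1$ Chebyshev extreme points.*

*Proof.* Proposition 4.2 shows that the upper limit is at most $\rho_*(t_0)$. If it were smaller, Theorem 5.1 would give $\varepsilon_k=O(\rho_*(t_1)^k)$ for some $t_1>t_0$. We exclude this by the classical lemniscate argument; cf. [18].

Write $q_{k+1}-q_k=p_*^kd_k$ with $\deg d_k<m$. By (2.6), for large $k$,

$$|d_k(z_l)|\le(\varepsilon_k+\varepsilon_{k+1})\eta^{-k}=O\big(|p_*(-t_1)|^{-k}\big),\qquad l=0,\dots,m.$$

By Lagrange interpolation the same order holds on compact subsets of $\mathbb C$. Hence $q_k$ converges locally uniformly on $\{z:|p_*(z)|<|p_*(-t_1)|\}$. This open set contains the segment from $-t_0$ to the smallest node, where the limit has the same Taylor series as $f$. Thus $f$ continues analytically to $-t_0$. This contradicts Pringsheim's theorem, by which a power series whose coefficients are eventually of one sign is singular at the positive point of its circle of convergence.

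Finally, by alternation, $p_*/p_*(-t_0)$ is the unique real polynomial of degree at most $m$ that equals one at $-t_0$ and has least maximum modulus on $\operatorname{spec}(A)$. Comparison with the Chebyshev polynomial of the interval proves the remaining assertions. ∎

## 6. Examples

We evaluate the bounds analytically for three families of functions.

**Powers.** Let $A$ be positive definite with more than $m$ distinct eigenvalues. Let $f(z)=z^{-\beta}$ with real $\beta\notin\{0,-1,-2,\dots\}$. Condition (1.4) holds once $N=km>-\beta$. For $\beta=1$ we have $\varepsilon_k=\rho_*(0)^k/\lambda_{\min}$. By the Hermite–Genocchi formula, the quotient of the divided differences of $z^{-\beta}$ and $z^{-1}$ equals the quotient of their $N$th derivatives at some $z\in[\lambda_{\min},\lambda_{\max}]$. Hence

$$\varepsilon_k=\frac{\Gamma(N+\beta)}{N!\,|\Gamma(\beta)|}\,\frac{z^{1-\beta}}{\lambda_{\min}}\,\rho_*(0)^k .$$

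For fixed $A$, $m$, and $\beta$, Theorem 5.1 shows that $W_k(f)$ has the exact order $k^{\beta-1}\rho_*(0)^k$ as $k\to\infty$. The additional factor $k$ in Example 1.1 is thus the largest that can occur for $z^{-2}$.

**The exponential.** For $f(z)=e^{-\tau z}$ with $\tau>0$, Theorems 4.3 and 5.1 need no definiteness assumption. Proposition 4.2 gives the simpler bound

$$\|e^{-\tau A}b-f_m^{(k)}\|_2\le\|b\|_2\,e^{\tau t}\alpha_m(t)^k,\qquad t>-\lambda_{\min}. \tag{6.1}$$

The choice $t=-\lambda_{\min}+\ell\sinh^2(1/(2m))$ makes $\alpha_m(t)=1/\cosh1$. Since $\sinh(1/(2m))\le\sinh(1/2)/m$,

$$\|e^{-\tau A}b-f_m^{(k)}\|_2\le\|b\|_2\,e^{-\tau\lambda_{\min}}\exp\big(0.28\,\tau\ell/m^2-0.43\,k\big).$$

**Bernstein functions.** Let $A$ be positive definite and let $f$ be a Bernstein function, written as

$$f(z)=a_0+a_1z+\int_0^\infty(1-e^{-\tau z})\,d\omega(\tau),\qquad a_0,a_1\ge0,\quad\omega\ge0 .$$

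This class contains the products of $z$ with a Stieltjes function, which [10, Theorem 4.6] treats with a slightly modified iterate. In addition to Theorem 4.3, there is a bound that does not involve $\lambda_{\min}$.

Put $s=\lambda_{\max}/(2km^2)$. From $T_m(1+y)\ge1+m^2y$ for $y\ge0$ we get $\alpha_m(t)^k\le(1+t/s)^{-1}$ for $t>0$. With $t=1/\tau$, (6.1) bounds the error for $1-e^{-\tau z}$ by

$$e\,\|b\|_2\,\frac{s\tau}{1+s\tau}\le e\,\|b\|_2\,(1-e^{-s\tau}).$$

The error is linear in $f$ and vanishes for constants. The term $a_1z$ is covered by dividing by $\tau$ and letting $\tau\to0$. Integration against $\omega$ therefore yields

$$\|f(A)b-f_m^{(k)}\|_2\le e\,\|b\|_2\,f\Big(\frac{\lambda_{\max}}{2km^2}\Big).$$
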